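# Tempered MCMC Is Asymptotically at Least as Efficient as Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare sequential Monte Carlo (SMC) with simulated and parallel tempering built from the same distributions and the same reversible kernels. For every bounded test function, tempering with frequent temperature moves has asymptotic variance per Markov step at most $1+1/t$ times that of SMC with $t$ steps per mutation. The leading constant is sharp, and nothing is assumed about modes or mixing. The bound holds for a general class of resampling schemes, and with factor 2 for waste-free SMC. We also prove finite sample versions: if SMC is accurate along the whole sequence at polynomial cost, then tempering mixes rapidly. This gives one direction of a conjecture of Mathews and Schmidler in general, and we obtain both directions for restricted kernels. Accuracy along the whole sequence is essential. We exhibit a target that SMC approximates in polynomial time, but that tempering needs exponential time to reach with any ladder and any weights.

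## 1 Introduction

Many problems in Bayesian statistics and statistical physics call for expectations under a distribution $\pi$ with well separated modes. The usual remedy is to join $\pi$ to an easy distribution by a sequence $\mu_0,\dots,\mu_V=\pi$, and to equip each $\mu_v$ with a Markov kernel. Sequential Monte Carlo (SMC) samplers [6], known in physics as population annealing, carry a population through the sequence by resampling and mutation. Simulated tempering (ST) [19] and parallel tempering (PT) [9] instead run a Markov chain that moves along the sequence in both directions. The two families have been compared by simulation [26] and on a two-well model [17].

Rigorous work has mostly treated them separately. Upper bounds for SMC appear in [11, 14, 15, 21, 22, 25], and bounds for tempering in [8, 16, 24, 27, 28]. They rest on mixing conditions, decompositions into modes, or properties of the partition function. Zheng [29] showed that rapid mixing of PT implies rapid mixing of ST. For autoregressive generation, Golowich et al. [10] couple a backtracking chain to a particular particle method.

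Mathews and Schmidler [21] observed that their sufficient conditions for SMC nearly coincide with those of [27] for tempering. They asked whether the population contributes anything beyond the sequence of distributions, and conjectured that the methods succeed on the same problems. Comparing sufficient conditions cannot decide this, and they identified lower bounds for SMC as a missing ingredient.

In this paper we compare the algorithms themselves, one problem at a time. Theorem 1 orders their asymptotic variances at equal cost, for every test function, in the manner of Peskun's ordering of Markov chains [23]. We know of no earlier ordering of this kind between SMC and tempering, even up to polynomial factors. Theorems 2 and 3 turn finite sample accuracy of SMC into mixing bounds for tempering. Theorem 4 shows that resampling can still give an exponential advantage when SMC is allowed to miss the intermediate distributions.

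Section 2 defines the algorithms and Section 3 explains the approach. Section 4 proves the main results. Section 5 derives lower bounds for SMC and an equivalence for restricted kernels. Section 6 gives the exponential separation, and Section 7 concludes.

## 2 Problem Setup

Let $V\ge1$, and let $\mu_v=q_v/z_v$ be positive probability densities with respect to a measure $\rho$ on $\mathcal X$. We use the same letter for a density and its distribution. Put $r_v=\mu_v/\mu_{v-1}$, and write $\langle\cdot,\cdot\rangle_v$ and $\|\cdot\|_v$ for the inner product and norm of $L^2(\mu_v)$.

**Assumption 1.** We have $r_v\le W$ for all $v$. Each kernel $K_v$ is $\mu_v$-reversible and nonnegative definite, and $K_0(x,\cdot)=\mu_0$.

The constant $W$ is $ZW$ in [21]. Every lazy reversible kernel is nonnegative definite. The kernels need not be irreducible. Write $\mathcal E_v(F)=\langle F,(I-K_v)F\rangle_v$, so that $\mathcal E_0(F)=\operatorname{Var}_{\mu_0}F$.

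The quantity to be estimated is
$$\theta=\sum_{v=0}^V\mu_v(f_v),\qquad f_0,\dots,f_V\text{ bounded}.$$
The main case is $\theta=\pi(f)$. The choice $f_{v-1}=r_v$, $f_V=0$ gives the linearization of the usual estimator of $\log(z_V/z_0)$. Subtracting constants, we assume $\mu_v(f_v)=0$.

### 2.1 Sequential Monte Carlo

The *standard sampler* draws $X_0^{1:N}$ independently from $\mu_0$. For $v=1,\dots,V$ it resamples $\tilde X_v^{1:N}$ from $X_{v-1}^{1:N}$ with weights $r_v$, and then draws $X_v^i\sim K_v^t(\tilde X_v^i,\cdot)$ independently, where $t\ge1$. Let $\eta_v$ be the empirical measure of $X_v^{1:N}$, and put
$$\hat Z_v=\prod_{k=1}^v\eta_{k-1}(r_k),\qquad \gamma_v=\hat Z_v\eta_v .$$
Thus $\hat Z_v$ is the usual estimate of $z_v/z_0$ divided by its true value.

Theorem 1 covers a larger class. A *general sampler* has finitely many stages $s=0,1,\dots$. Stage $s$ has a level $\ell_s$, a number of steps $t_s\ge0$, and $\alpha_sN$ particles, where $\alpha_s$ is a positive integer. Put $P_s=K_{\ell_s}^{t_s}$. Stage 0 has $\ell_0=0$, $t_0=1$ and $\hat Z_0=1$, and draws its particles independently from $\mu_0$.

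For $s\ge1$ fix bounded functions $r_{k,s}\ge0$, at least one of them positive everywhere, with
$$\sum_{k<s}r_{k,s}\,\mu_{\ell_k}=\mu_{\ell_s}.\tag{1}$$
With $\gamma_k=\hat Z_k\eta_k$, stage $s$ proceeds as follows.

1. Define $\hat Z_s$ and a probability measure $\nu_s$ by $\hat Z_s\nu_s(\varphi)=\sum_{k<s}\gamma_k(r_{k,s}\varphi)$.
2. Resample $\alpha_sN$ equally weighted particles from $\nu_s$, with empirical measure $\tilde\eta_s$. If $t_s=0$, one may instead take $\tilde\eta_s=\nu_s$.
3. Move the particles independently by $P_s$ to obtain $\eta_s$.

The output is $\hat\theta=\sum_s\eta_s(\varphi_s)$, where the $\varphi_s$ are bounded, $\mu_{\ell_s}(\varphi_s)=0$, and $\sum_{s:\ell_s=v}\varphi_s=f_v$.

This class contains the standard sampler, versions with level-dependent $N$ and $t$, and schedules that reheat. It contains waste-free SMC [4] if each Markov step is made a separate stage.

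**Assumption 2.** Given the past, $\tilde\eta_s(\varphi)$ has mean $\nu_s(\varphi)$ and fourth central moment at most $c\|\varphi\|_\infty^4/N^2$, for a constant $c$.

Multinomial, residual and stratified resampling satisfy this assumption. By induction,
$$\mathbb E[\hat Z_s\tilde\eta_s(\varphi)]=\mathbb E[\gamma_s(\varphi)]=\mu_{\ell_s}(\varphi).\tag{2}$$

We charge $t_s+1$ for each mutation of length $t_s\ge1$, and assume that every level has such a stage. The total charge $CN$ and the *allocation* $p$ are defined by
$$Cp_v=\sum_{s:\ \ell_s=v,\ t_s\ge1}\alpha_s(t_s+1),\qquad\sum_vp_v=1 .$$
For the standard sampler $CN=N(V(t+1)+2)$. Apart from the initial draws, this is $1+1/t$ times the number of Markov steps. For any sampler, $CN$ is at most twice the number of steps and initial draws.

### 2.2 Tempering chains

Both chains run in continuous time, with one kernel step per unit time on average. A fraction $p_v$ of these steps use $K_v$. A parameter $R>0$ sets the frequency of temperature moves. When $\mu_v\propto\pi^{\beta_v}$, such moves use only stored values of $\log\pi$.

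*Simulated tempering* has state $(x,v)$ and stationary law $p_v\mu_v(dx)$. It applies $K_v$ at rate 1. It proposes each neighboring level $v'$ at rate $R/p_v$, and accepts with probability $1\wedge(\mu_{v'}(x)/\mu_v(x))$. As in [27], this chain uses the constants $z_v$. For $F=(F_0,\dots,F_V)$, its Dirichlet form is
$$\mathcal E_{\rm ST}(F)=\sum_v\big(p_v\mathcal E_v(F_v)+R\,S_v(F)\big),\qquad S_v(F)=\int(F_v-F_{v-1})^2(\mu_v\wedge\mu_{v-1})\,d\rho,$$
with $S_0=0$.

*Parallel tempering* has $n$ replicas $X_v^i$, of which $m_v=np_v$ are at level $v$. Under its stationary law they are independent, with $X_v^i\sim\mu_v$. At rate 1 a uniformly chosen replica is moved by its kernel. For each $v\ge1$, at rate $R$, a uniformly chosen pair $X_v^i,X_{v-1}^j$ is swapped by the Metropolis rule. No normalizing constants are needed.

The Dirichlet form is $\mathcal E_{\rm PT}(\Phi)=\sum_v(p_v\mathcal D_v+R\,\mathcal S_v)$. Here $\mathcal D_v$ is $\mathcal E_v$ applied to $\Phi$ in the coordinate $X_v^i$, averaged over $i$ and the other coordinates. Also $\mathcal S_0=0$ and
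$$\mathcal S_v=\tfrac12\,\mathbb E\iint(\Phi(x,y)-\Phi(y,x))^2\,\big[\mu_v(x)\mu_{v-1}(y)\wedge\mu_v(y)\mu_{v-1}(x)\big]\rho(dx)\rho(dy).$$
The displayed arguments are the values of $X_v^i$ and $X_{v-1}^j$, and $\mathbb E$ averages over $i,j$ and the other coordinates. By Assumption 1,
$$\mathbb E\iint(\Phi(x,y)-\Phi(y,x))^2\mu_v(dx)\mu_v(dy)\le2W\mathcal S_v.\tag{3}$$

Each chain estimates $\mu_v(f_v)$ by averaging $f_v$ over the states seen at level $v$. We use the following fact [13]. If a reversible process has Dirichlet form $\mathcal E$ and positive spectral gap, the time average of a centered $\varphi\in L^2$ obeys a central limit theorem with variance $2\sup_F\langle\varphi,F\rangle^2/\mathcal E(F)$. Lemmas 2 and 7 supply the gaps, for PT when $n$ is large. Put $L(F)=\sum_v\langle f_v,F_v\rangle_v$. The asymptotic variances per kernel step are then
$$\sigma_{\rm ST}^2(R)=2\sup_F\frac{L(F)^2}{\mathcal E_{\rm ST}(F)},\qquad
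\sigma_{\rm PT}^2(n,R)=2\sup_\Phi\frac{L(F^\Phi)^2}{\mathcal E_{\rm PT}(\Phi)},\tag{4}$$
where $F_v^\Phi(x)=m_v^{-1}\sum_i\mathbb E[\Phi\mid X_v^i=x]$ and $0/0=0$.

The *default chains* have $p_v=R=1/(V+1)$. Their inverse spectral gaps are denoted by $T_{\rm ST}$ and $T_{\rm PT}$. Put
$$\mathcal H_u(F)=\sum_{v\le u}\big(\mathcal E_v(F_v)+S_v(F)\big).$$
The default ST chain has $\mathcal E_{\rm ST}=\mathcal H_V/(V+1)$.

## 3 Approach

We compare all three algorithms with the benchmark
$$\sigma_*^2=2\sup_{F\in L^2(\mu_0)}\frac{L(F)^2}{\sum_vp_v\mathcal E_v(F)},\tag{5}$$
in which the same function $F$ is used at every level. It corresponds to infinitely fast temperature moves, a regime related to umbrella sampling [18] and infinite swapping [7].

By Thomson's principle, $\sigma_*^2/2$ is the least energy of a flow that carries the signed measure $\sum_vf_v\mu_v$ along the transitions of the kernels. The error of SMC has a standard martingale decomposition, obtained by propagating the test function backward through the sampler [3, 5]. Our main observation is that the propagated functions define such a flow, and that its energy is bounded by the noise of the mutation steps. Thus SMC pays at least for one particular flow, while tempering pays for the cheapest. He et al. [12] use electrical flows for a different purpose, to bound the error of annealing without weights.

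## 4 Results

Assumptions 1 and 2 hold throughout.

**Theorem 1.** *Fix a general SMC sampler, and run the tempering chains with its allocation $p$. Then*
$$\lim_{R\to\infty}\sigma_{\rm ST}^2(R)=\lim_{R\to\infty}\limsup_{n\to\infty}\sigma_{\rm PT}^2(n,R)=\sigma_*^2\ \le\ \liminf_{N\to\infty}\,CN\;\mathbb E(\hat\theta-\theta)^2 .$$

The next two theorems concern the standard sampler and the default chains, and involve no limits.

**Theorem 2.** *Suppose that resampling is multinomial, $N\ge2V$, and*
$$\mathbb E\big(\gamma_u(f)-\mu_u(f)\big)^2\le\mu_u(f^2)\quad\text{for all }u\le V\text{ and all bounded }f.\tag{6}$$
*Then $T_{\rm ST}\le2N(V+1)(t+5)$. If PT has at least $16WV^2\log(2V)$ replicas per level, then $T_{\rm PT}\le32\,nW\,N(V+1)(t+5)$.*

Condition (6) asks only that the whole population be about as accurate as one exact draw. The relaxation time of ST is then at most a universal constant times the cost $NVt$ of SMC. The next hypothesis has the form of the guarantees in [21].

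**Theorem 3.** *Suppose that for every $u\le V$ and every $f:\mathcal X\to[0,1]$,*
$$\mathbb P\Big(\eta_u(f)\ge\mu_u(f)-\epsilon,\ \min_{v\le u}\hat Z_v\ge\tfrac12\Big)\ge\tfrac12.\tag{7}$$
*Start ST at level 0 from $\mu_0$. Its total variation distance from stationarity at time $T$ is at most $\epsilon+3\sqrt{Nt(V+1)^3/T}$.*

The event involving $\hat Z_v$ holds whenever each $\eta_{v-1}(r_v/W)$ has error at most $1/(2VW)$. So (7) follows from sufficiently accurate estimation of bounded functions alone.

### 4.1 The Flow Generated by SMC

**Lemma 1.** *For $t\ge1$ and $g,F\in L^2(\mu_v)$,*
$$\langle g,(I-K_v^t)F\rangle_v^2\le\frac{t+1}2\,\langle g,(I-K_v^{2t})g\rangle_v\;\mathcal E_v(F).$$

*Proof.* Let $J(\lambda)=\sum_{j<t}\lambda^j$. The left side is $\langle J(K_v)g,(I-K_v)F\rangle_v^2$, which is at most $\mathcal E_v(J(K_v)g)\,\mathcal E_v(F)$. For $\lambda\in[0,1]$,
$$2J(\lambda)\le\sum_{j=0}^t(\lambda^j+\lambda^{t-j})\le(t+1)(1+\lambda^t),$$
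because $(1-\lambda^j)(1-\lambda^{t-j})\ge0$. Hence $(1-\lambda)J(\lambda)^2=(1-\lambda^t)J(\lambda)\le\frac{t+1}2(1-\lambda^{2t})$. The spectral theorem finishes the proof. ∎

For the standard sampler put $Q_vg=r_vK_v^tg$ and $Q_{v,u}=Q_{v+1}\cdots Q_u$, with $Q_{u,u}=I$. Note that $\mu_{v-1}(Q_vg)=\mu_v(g)$.

**Lemma 2.** *Suppose that $\sum_{v\le u}\|Q_{v,u}f\|_v^2\le B\|f\|_u^2$ for all $u$ and $f$. Then, with $\Lambda=(t+5)B/2$,*
$$\|F_u-\mu_0(F_0)\|_u^2\le\Lambda\,\mathcal H_u(F)\qquad\text{for all }u\text{ and }F.\tag{8}$$
*In particular, (8) always holds for some finite $\Lambda$.*

*Proof.* Put $g_v=Q_{v,u}f$ and $h_v=K_v^tg_v$. For $v\ge1$ we have $h_v\mu_v=g_{v-1}\mu_{v-1}$, so
$$\langle g_v,F_v\rangle_v-\langle g_{v-1},F_{v-1}\rangle_{v-1}=\langle g_v,(I-K_v^t)F_v\rangle_v+\langle h_v,F_v-F_{v-1}\rangle_v .$$
Summing, and using $h_0=\mu_u(f)$, gives
$$\langle f,F_u-\mu_0(F_0)\rangle_u=\sum_{v=0}^u\langle g_v,(I-K_v^t)F_v\rangle_v+\sum_{v=1}^u\langle h_v,F_v-F_{v-1}\rangle_v .$$
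By Lemma 1, the square of the $v$th term in the first sum is at most $\frac{t+1}2\|g_v\|_v^2\mathcal E_v(F_v)$. In the second sum it is at most
$$S_v(F)\int h_v^2\,(1\vee r_v)\,d\mu_v\le S_v(F)\big(\|g_v\|_v^2+\|g_{v-1}\|_{v-1}^2\big).$$
The Cauchy–Schwarz inequality now yields
$$\langle f,F_u-\mu_0(F_0)\rangle_u^2\le\frac{t+5}2\Big(\sum_{v\le u}\|g_v\|_v^2\Big)\mathcal H_u(F).\tag{9}$$
Take $f=F_u-\mu_0(F_0)$ to get (8). A finite $B$ exists because $\|Q_vg\|_{v-1}^2\le W\|g\|_v^2$. ∎

### 4.2 The Error of SMC

**Lemma 3.** *Every general sampler satisfies $\liminf_NCN\,\mathbb E(\hat\theta-\theta)^2\ge\sigma_*^2$.*

*Proof.* Define bounded functions by the backward recursion
$$g_k=\varphi_k+\sum_{s>k}r_{k,s}P_sg_s,\tag{10}$$
and put
$$\sigma_{\rm mut}^2=\sum_s\alpha_s^{-1}\langle g_s,(I-P_s^2)g_s\rangle_{\ell_s}.$$

We first show that $\sigma_*^2\le C\sigma_{\rm mut}^2$. Integrate (10) against $F\mu_{\ell_k}$, sum over $k$, and use (1):
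$$\sum_k\langle g_k,F\rangle_{\ell_k}=L(F)+\sum_{s\ge1}\langle P_sg_s,F\rangle_{\ell_s}.$$
Taking $F=1$ shows that $P_0g_0=\mu_0(g_0)=0$. Therefore $L(F)=\sum_s\langle g_s,(I-P_s)F\rangle_{\ell_s}$, where stages with $t_s=0$ contribute nothing. By Lemma 1 and Cauchy–Schwarz,
$$L(F)^2\le\sigma_{\rm mut}^2\sum_{s:\,t_s\ge1}\frac{\alpha_s(t_s+1)}2\,\mathcal E_{\ell_s}(F)=\frac{C\sigma_{\rm mut}^2}2\sum_vp_v\mathcal E_v(F),$$
which is the claim.

It remains to show that $\liminf N\,\mathbb E(\hat\theta-\theta)^2\ge\sigma_{\rm mut}^2$. Each $\hat Z_s$ is bounded uniformly in $N$. For bounded $\varphi$, the errors $(\tilde\eta_s-\nu_s)(\varphi)$ and $\eta_s(\varphi)-\tilde\eta_s(P_s\varphi)$ are $O(N^{-1/2})$ in $L^4$. The first bound is Assumption 2, and the second follows from conditional independence. By (1) and induction on $s$, the same holds for $\gamma_s(\varphi)-\mu_{\ell_s}(\varphi)$. It therefore holds for $\hat Z_s-1$ and for $\eta_s(\varphi_s)=\gamma_s(\varphi_s)+(1-\hat Z_s)\eta_s(\varphi_s)$. Consequently
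$$\hat\theta-\theta=\sum_s\gamma_s(\varphi_s)+O(1/N)\quad\text{in }L^2 .$$

Let $\Delta_0=\eta_0(g_0)$, and $\Delta_s=\eta_s(g_s)-\tilde\eta_s(P_sg_s)$ for $s\ge1$. By (10),
$$\sum_s\gamma_s(\varphi_s)=\sum_s\hat Z_s\Delta_s+\sum_{s\ge1}\hat Z_s(\tilde\eta_s-\nu_s)(P_sg_s).\tag{11}$$
In the order in which they are generated, the terms on the right are martingale differences. So the second moment of (11) is at least $\sum_s\mathbb E[\hat Z_s^2\Delta_s^2]$. We have $N\,\mathbb E\Delta_0^2=\alpha_0^{-1}\|g_0\|_0^2$. For $s\ge1$, (2) and $\hat Z_s\to1$ give
$$N\,\mathbb E[\hat Z_s^2\Delta_s^2]=\alpha_s^{-1}\,\mathbb E\big[\hat Z_s^2\,\tilde\eta_s\big(P_s(g_s^2)-(P_sg_s)^2\big)\big]\longrightarrow\alpha_s^{-1}\langle g_s,(I-P_s^2)g_s\rangle_{\ell_s}.$$
Summing over $s$ completes the proof. ∎

The next lemma uses the second moment expansion of Cérou, Del Moral and Guyader [2]. Part (b) is of a known type and is needed only in Section 5.

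**Lemma 4.** *Consider the standard sampler with multinomial resampling. Let $f$ be bounded and $g_v=Q_{v,u}f$.*

*(a) $N\operatorname{Var}\gamma_u(f)\ge(1-1/N)^V\sum_{v\le u}\operatorname{Var}_{\mu_v}(g_v)$.*

*(b) If $Q_{v,k}1\le M$ for all $v\le k\le V$, then $N\operatorname{Var}\gamma_u(f)\le(V+1)Me^{VM/N}\mu_u(f^2)$.*

*Proof.* Put $\kappa_0=\mu_0$ and $\kappa_v=\gamma_{v-1}Q_v$, so that $\kappa_v(1)=\hat Z_v$. Given the earlier levels, the particles $X_v^i$ are independent with law $\kappa_v/\hat Z_v$. Hence, for $\Psi\ge0$ on $\mathcal X^2$,
$$\mathbb E\,\gamma_v^{\otimes2}(\Psi)=\Big(1-\frac1N\Big)\mathbb E\,\kappa_v^{\otimes2}(\Psi)+\frac1N\,\mathbb E\Big[\kappa_v(1)\int\Psi(x,x)\kappa_v(dx)\Big].\tag{12}$$
Since $\gamma_v(g_v)$ is a martingale in $v$,
$$N\operatorname{Var}\gamma_u(f)=\sum_{v\le u}\mathbb E\,\kappa_v^{\otimes2}(\Psi_v),\qquad\Psi_v(x,y)=\tfrac12(g_v(x)-g_v(y))^2 .$$
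Dropping the last term of (12) and iterating gives $\mathbb E\,\kappa_v^{\otimes2}\ge(1-1/N)^v\mu_v^{\otimes2}$. This proves (a).

For (b), we claim that for all $k\ge v$ and $\psi\ge0$,
$$\mathbb E[\kappa_v(Q_{v,k}1)\,\kappa_v(\psi)]\le(1+M/N)^v\mu_v(\psi).$$
This is an equality at $v=0$. At $v+1$ the left side is $\mathbb E[\gamma_v(Q_{v,k}1)\gamma_v(Q_{v+1}\psi)]$. Apply (12), bound $Q_{v,k}1$ by $M$ in its last term, and use the claim at $v$ for both terms. This proves the claim. Finally, $\kappa_v^{\otimes2}(\Psi_v)\le\kappa_v(1)\kappa_v(g_v^2)$ and $g_v^2\le M\,Q_{v,u}(f^2)$, which gives (b). ∎

**Lemma 5.** *Let each $F_v$ take values in $[0,1]$, and put $f=|F_u-\mu_0(F_0)|$. If the standard sampler satisfies (7) for this $u$ and $f$, then*
$$\mu_u(f)\le\epsilon+4\sqrt{Nt(V+1)\,\mathcal H_u(F)}.$$

*Proof.* Put $\delta_v=(F_v-F_{v-1})^2$ and
$$Y=\sum_i\big(F_0(X_0^i)-\mu_0(F_0)\big)^2+\sum_{v=1}^u\Big[\max_i\delta_v(\tilde X_v^i)+\sum_i\big(F_v(X_v^i)-F_v(\tilde X_v^i)\big)^2\Big].$$
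Following the ancestry of $X_u^i$ gives $f(X_u^i)^2\le(2u+1)Y$. Hence $\eta_u(f)^2\le(2u+1)Y$.

Let $\mathcal G=\{\min_{v\le u}\hat Z_v\ge1/2\}$, so that $1_{\mathcal G}\le2\hat Z_v$ for $v\le u$. By (2), the mutation sum at level $v$ has expectation on $\mathcal G$ at most $4N\langle F_v,(I-K_v^t)F_v\rangle_v\le4Nt\,\mathcal E_v(F_v)$. Each resampled particle is also a particle of level $v-1$, so
$$\max_i\delta_v(\tilde X_v^i)\le N\tilde\eta_v(\delta_v1_{r_v\le1})+N\eta_{v-1}(\delta_v1_{r_v>1}).$$
By (2), its expectation on $\mathcal G$ is at most $2NS_v(F)$. The first sum in $Y$ has mean $N\mathcal E_0(F_0)$. Thus $\mathbb E[Y;\mathcal G]\le4Nt\,\mathcal H_u(F)$, and (7) gives
$$\tfrac12(\mu_u(f)-\epsilon)_+^2\le4Nt(2u+1)\mathcal H_u(F).\qquad∎$$

### 4.3 The Error of Tempering

**Lemma 6.** *As $R\to\infty$, $\sigma_{\rm ST}^2(R)$ decreases to $\sigma_*^2$.*

*Proof.* By (4), $\sigma_{\rm ST}^2(R)$ is nonincreasing in $R$ and at least $\sigma_*^2$. On the subspace $\mu_0(F_0)=0$, (8) shows that $\mathcal E_{\rm ST}$ dominates a positive multiple of $\sum_v\|F_v\|_v^2$, uniformly in $R\ge1$. For each $R>0$ this subspace contains a solution $G^R$ of the Poisson equation
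$$\mathcal E_{\rm ST}(G^R,F)=L(F)\ \text{ for all }F,\qquad\mathcal E_{\rm ST}(G^R)=L(G^R)=\tfrac12\sigma_{\rm ST}^2(R).\tag{13}$$
As $R\to\infty$, the $G^R$ are bounded and $S_v(G^R)=O(1/R)$. Let $G$ be a weak limit along a subsequence. By weak lower semicontinuity $S_v(G)=0$ for all $v$, so the components of $G$ coincide almost everywhere. By the same property,
$$\tfrac12\lim_R\sigma_{\rm ST}^2(R)=\lim_R\big(2L(G^R)-\mathcal E_{\rm ST}(G^R)\big)\le2L(G)-\sum_vp_v\mathcal E_v(G_0)\le\tfrac12\sigma_*^2.\qquad∎$$

**Lemma 7.** *If (8) holds and every $m_v\ge16WV^2\log(2V)$, then*
$$\operatorname{Var}\Phi\le16\,nW\Lambda\sum_v(\mathcal D_v+\mathcal S_v).$$

The proof is in the Appendix.

**Lemma 8.** *For every $R>0$, $\ \limsup_n\sigma_{\rm PT}^2(n,2WR)\le\sigma_{\rm ST}^2(R)$.*

*Proof.* Let $G=G^R$ and $h_v=R(G_v-G_{v-1})(1\wedge r_v^{-1})$. Then $\|h_v\|_v^2\le R^2S_v(G)$, and (13) reads
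$$L(F)=\sum_vp_v\mathcal E_v(G_v,F_v)+\sum_{v\ge1}\langle h_v,F_v-F_{v-1}\rangle_v.\tag{14}$$
Taking $F_k=1_{k\ge v}$ shows that $\mu_v(h_v)=0$.

Now let $F=F^\Phi$. By convexity, $\mathcal E_v(F_v)\le\mathcal D_v$. Let $\Psi(x,y)$ be the average over $i,j$ of $\mathbb E[\Phi\mid X_v^i=x,X_{v-1}^j=y]$. Then $F_v(x)=\int\Psi(x,y)\mu_{v-1}(dy)$ and $F_{v-1}(x)=\int\Psi(y,x)\mu_v(dy)$. Hence
$$\langle h_v,F_v-F_{v-1}\rangle_v=\iint h_v(x)\big(\Psi(x,y)-\Psi(y,x)\big)\mu_v(dx)\mu_v(dy)-\mathbb E[\Phi U],$$
where
$$U=\Big(\frac1{m_v}\sum_ih_v(X_v^i)\Big)\Big(\frac1{m_{v-1}}\sum_j\big(r_v(X_{v-1}^j)-1\big)\Big).$$
By Jensen's inequality and (3), the double integral is at most $\|h_v\|_v\sqrt{2W\mathcal S_v}$ in absolute value. The two factors of $U$ are independent and centered, so $\mathbb EU=0$ and $\mathbb EU^2=O(n^{-2})$. Lemma 7 then gives $|\mathbb E[\Phi U]|\le O(n^{-1/2})\,\mathcal E_{\rm PT}(\Phi)^{1/2}$, uniformly in $\Phi$. Here $\mathcal E_{\rm PT}$ has swap rate $2WR$.

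Substituting into (14),
$$\begin{aligned}|L(F)|&\le\sum_v\sqrt{p_v\mathcal E_v(G_v)}\sqrt{p_v\mathcal D_v}+\sum_v\sqrt{RS_v(G)}\sqrt{2WR\,\mathcal S_v}+O(n^{-1/2})\,\mathcal E_{\rm PT}(\Phi)^{1/2}\\&\le\big(\mathcal E_{\rm ST}(G)^{1/2}+O(n^{-1/2})\big)\,\mathcal E_{\rm PT}(\Phi)^{1/2}.\end{aligned}$$
The result follows from (4) and (13). ∎

### 4.4 Proofs of Theorems 1–3

*Proof of Theorem 1.* Given $F\in L^2(\mu_0)$, the function $\Phi=\sum_{v,i}F(X_v^i)$ is unchanged by swaps. It has $L(F^\Phi)=L(F)$ and $\mathcal E_{\rm PT}(\Phi)=\sum_vp_v\mathcal E_v(F)$. Thus $\sigma_{\rm PT}^2\ge\sigma_*^2$. Lemmas 6 and 8 now give both equalities, and Lemma 3 gives the inequality. ∎

*Proof of Theorem 2.* Since $(1-1/N)^V\ge1/2$, Lemma 4(a) and (6) give
$$\sum_{v\le u}\|Q_{v,u}f\|_v^2\le2N\mu_u(f^2)+(V+1)\mu_u(f)^2\le3N\|f\|_u^2 .$$
This extends to $f\in L^2(\mu_u)$ by continuity, so (8) holds with $\Lambda=2N(t+5)$. Averaging (8) over $u$ gives $\operatorname{Var}F\le\Lambda(V+1)\mathcal E_{\rm ST}(F)$. Lemma 7 gives $\operatorname{Var}\Phi\le16nW\Lambda(V+1)\mathcal E_{\rm PT}(\Phi)$. ∎

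*Proof of Theorem 3.* Let $\psi^T$ be the density of the chain at time $T$ relative to its stationary law. Then $\psi^0=(V+1)1_{v=0}$ has squared norm $V+1$. Since $\lambda e^{-2\lambda T}\le1/(2eT)$, the spectral theorem gives $\mathcal H_V(\psi^T)\le(V+1)^2/(2eT)$. By reversibility,
$$\mu_0(\psi_0^T)=\langle\psi^0,\psi^T\rangle=\|\psi^{T/2}\|^2\ge1 .$$
Put $F=\psi^T\wedge1$. Then $\mathcal H_V(F)\le\mathcal H_V(\psi^T)$ and
$$1-\mu_0(F_0)=\mu_0\big((1-\psi_0^T)_+\big)\le\mathcal E_0(\psi_0^T)^{1/2}.$$
The total variation distance is the average over $u$ of $\mu_u(1-F_u)$. By Lemma 5 it is at most $\epsilon+5\sqrt{Nt(V+1)\mathcal H_V(\psi^T)}$, and $5/\sqrt{2e}<3$. ∎

**Remark 1 (sharpness).** Take $\mathcal X=\{-1,0,1\}$ and $\theta=\pi(f)$ with $f(x)=x$. For $\lambda\in(0,1)$ let $\mu_v(\pm1)=\lambda^{t(V-v)}/4$. For $v\ge1$ let $K_v$ change the sign with probability $(1-\lambda)/2$. The standard sampler then has $g_v=f$ for all $v$. With stratified resampling of sorted particles, the resampling terms in (11) are $O(1/N)$, so $N\,\mathbb E(\hat\theta-\theta)^2\to\sigma_{\rm mut}^2$. As $V\to\infty$, using $F=f$ in (5),
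$$\sigma_{\rm mut}^2\to\frac{1+\lambda^t}2,\qquad\liminf\frac{\sigma_*^2}C\ge\frac{1-\lambda^t}{(t+1)(1-\lambda)}.$$
As $\lambda\to1$ these tend to $1$ and $t/(t+1)$. So the charge $t+1$ in Theorem 1 cannot be lowered below the true cost $t$.

**Remark 2 (finitely many temperature moves).** For $\theta=\pi(f)$, the standard multinomial sampler has asymptotic variance $\sigma_{\rm SMC}^2=\sum_v\|Q_{v,V}(f-\pi(f))\|_v^2$ per particle [3, 5]. By (4) and (9), the default ST chain already satisfies $\sigma_{\rm ST}^2\le(V+1)(t+5)\,\sigma_{\rm SMC}^2$.

## 5 Applications

### 5.1 Lower Bounds on $Nt$

Woodard, Schmidler and Huber [28] obtain torpid mixing of tempering from a set that has small mass at one level and small conductance at the later levels. Mathews and Schmidler ask for comparable lower bounds for SMC.

**Corollary 1.** *Suppose that with probability at least $1/2$ the standard sampler has $\eta_V(A)\ge\pi(A)/2$ and $\min_v\hat Z_v\ge1/2$. Then for every $k<V$,*
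$$Nt(V+1)\ \ge\ \frac{\pi(A)^2}{64\big(\mu_k(A)+\sum_{v>k}\int_AK_v(x,A^c)\,\mu_v(dx)\big)}.$$

*Proof.* Apply Lemma 5 with $u=V$, $\epsilon=\pi(A)/2$ and $F_v=1_A1_{v>k}$. The only nonzero $S_v(F)$ is $S_{k+1}(F)\le\mu_k(A)$. ∎

### 5.2 Restricted Kernels

The sampler in [21] uses kernels confined to the cells of a fixed partition. More generally, let $\mathcal A_1,\dots,\mathcal A_V$ be countable partitions into cells of positive mass, each refining the one before. Suppose that $K_v$ never leaves a cell $A\in\mathcal A_v$. Suppose also that after $\tau$ steps from any point of $A$ it is within total variation distance $1/4$ of $\mu_v(\cdot\mid A)$. All three algorithms use these kernels.

**Corollary 2.** *Let $M=2WT_{\rm ST}+1$ and $\epsilon\in(0,1]$. If $t\ge\tau\lceil\log_2(2VW^V)\rceil$ and $N\ge2(V+1)M/\epsilon^2$, the standard multinomial sampler has $\operatorname{Var}\gamma_u(f)\le\epsilon^2\mu_u(f^2)$ for all $u$ and all bounded $f$.*

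*Hence, if $V,W,\tau$ are polynomial in the problem size, the following are equivalent:*

1. *Condition (6) holds for some polynomial $N\ge2V$ and $t$.*
2. *ST, and PT with some polynomial number of replicas, have polynomial relaxation times.*

*Proof.* Fix $1\le v\le u$ and $A\in\mathcal A_v$. The function $F_k=1_A1_{k\ge v}$ has $\mathcal H_V(F)\le\mu_v(A)$. Its stationary mean lies between $\mu_u(A)/(V+1)$ and $V/(V+1)$, so its variance is at least $\mu_u(A)/(2(V+1))$. Therefore
$$\mu_u(A)\le2T_{\rm ST}\,\mu_v(A).$$

First replace each $K_k^t$ by exact sampling within cells. The function $K_v^tQ_{v,u}1$ is then constant on $A$. Its $\mu_v$-integral over $A$ is $\mu_u(A)$, since no later kernel enters or leaves $A$. So on $A$,
$$Q_{v-1,u}1=r_v\,\mu_u(A)/\mu_v(A)\le2WT_{\rm ST}.$$
Each true kernel $K_k^t$ is within total variation distance $2^{-\lfloor t/\tau\rfloor}$ of exact sampling. Restoring the kernels one at a time changes $Q_{v-1,u}1$ by at most $VW^V2^{-\lfloor t/\tau\rfloor}\le1$ in total. Lemma 4(b) gives the variance bound, so the second statement implies the first. The converse is Theorem 2. ∎

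The number of cells may be exponential, and no lower bound on their masses is needed.

## 6 Comparing SMC and Tempered MCMC at the Target Alone

Theorems 2 and 3 assume accuracy at every level. We now show that accuracy for $\pi$ and its normalizing constant is not enough.

Fix $d\ge1$ and put $H=d+3$. The state space is a tree with a height function $h$. It has a spine $a_0,\dots,a_H$ with $h(a_j)=j$. For $0\le j<d$ it also has a branch $a_j-b_j-c_j-e_j$, with
$$h(b_j)=j+1,\qquad h(c_j)=h(e_j)=j+2 .$$
We call the $e_j$ *traps*. There are $|\mathcal X|=4d+4$ vertices, each of degree at most 3.

Let $\rho(\{x\})=e^{-dh(x)^2}$, multiplied by $e^d$ if $x$ is a trap. Let $\pi$ have density proportional to $e^{2dHh}$, and let $\mu_\beta\propto\pi^\beta$ for $\beta\in[0,1]$. The Metropolis kernel $K_\beta$ proposes each neighbor with probability $1/6$.

A *replica algorithm* holds any number of states. Each operation either draws a new state from $\mu_0$, or replaces one state $x$ by a draw from $K_\beta(x,\cdot)$. The choices of operation, state and $\beta$ may depend on all past values of the density $\pi$, and on independent randomness. Started from $\mu_0$, ST with any ladder and any fixed or adaptively learned weights is a replica algorithm. So is PT with any ladder and any number of replicas, since it can swap temperatures in place of states.

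**Theorem 4.** *As $d\to\infty$, $\pi(\{a_H\})\to1$, and the following hold.*

*(a) The probability that a replica algorithm visits $a_H$ within $T$ operations is at most $T\big((17/18)^d+(4d+5)e^{-d}\big)$.*

*(b) Let $V=2dH^2$, $\beta_v=v/V$ and $t=10$. Assumption 1 holds with $W=e$. For some $N$ polynomial in $d$, the standard multinomial sampler has $\eta_V(\{a_H\})\to1$ and $\hat Z_V\to1$ in probability.*

*Proof.* Put $y=H\beta$ and
$$\omega_y(x)=\exp\big(-d\,[(h(x)-y)^2-\operatorname{dist}(y,\mathbb Z)^2]\big).$$
The $\mu_\beta$-mass of $x$ is proportional to $\omega_y(x)$, multiplied by $e^d$ at traps. We have $\omega_y\le1$, with equality when $h(x)$ is an integer nearest to $y$. Also
$$\omega_y(x)\le e^{-d}\quad\text{if }|h(x)-y|\ge1.\tag{15}$$
For $y\in\{0,H\}$, traps have $\omega_y\le e^{-4d}$. Hence $\mu_0(\{a_0\})$ and $\pi(\{a_H\})$ are at least $1-|\mathcal X|e^{-d}$. For every $\beta$, a step leaves a trap with probability at most $e^{-d}$.

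*Part (a).* Follow one state from its creation, and suppose that it starts at $a_0$. Condition on the random inputs of the algorithm and of all other states. The value of $\beta$ at each of its updates is then a function of its own past heights. If the algorithm stops updating it, continue the updates arbitrarily. Let $\xi_k$ be the probability that it reaches height $k$ before entering a trap.

Let $2\le k\le d+1$. A trap-free path stopped at its first visit to height $k$ ends at $a_k$, $b_{k-1}$ or $c_{k-2}$. In the first two cases it finishes by moving from $a_{k-2}$ to $a_{k-1}$, holding there, and moving up. Replace this last stay at $a_{k-1}$ by a stay at $b_{k-2}$, and the endpoint by $c_{k-2}$.

The heights are unchanged, so the same values of $\beta$ are used. The two altered jumps keep their probabilities, and the holding probability at $b_{k-2}$ is at least that at $a_{k-1}$. The replacement is at most two-to-one. So paths ending at $c_{k-2}$ have probability at least $\xi_k/3$. The next update enters the trap with probability $1/6$. Thus $\xi_{k+1}\le\frac{17}{18}\xi_k$, and $\xi_H\le(17/18)^d$.

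A visit to $a_H$ requires an initial state other than $a_0$, an exit from a trap, or a trap-free ascent. A union bound proves (a).

*Part (b).* The ratio $\pi^{1/V}$ is proportional to $e^{h/H}\in[1,e]$, so $W=e$ is admissible. Write $y_v=H\beta_v$, $\omega_v=\omega_{y_v}$ and $w_v=\omega_v/\omega_{v-1}$. Since $\log\omega_y$ is $2dH$-Lipschitz in $y$, we have $w_v\le e$. Put $\hat z_v=\prod_{k=1}^v\eta_{k-1}(w_k)$. The normalizing sums at $y=0$ and $y=H$ tend to 1, so $\hat z_V=(1+o(1))\hat Z_V$.

We first construct a bounded function that tracks the useful particles. Let
$$A_v=\{a_j:|j-y_v|\le1\}\cup\{b_j:y_v-1\le j\le y_v\}.$$
This set has at most five vertices. From its definition and (15):

- Each vertex of $A_v$ equals or neighbors a vertex of $A_v$ with $\omega_v=1$.
- Each outside neighbor of $A_v$ is not a trap, and has $\omega_v\le e^{-d}$.
- Each vertex of $A_v\setminus A_{v-1}$ has $\omega_{v-1}\le e^{-d}$.

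Let $\bar K_v$ be $K_v$ killed outside $A_v$. It is reversible with respect to $\omega_v$. Define
$$\psi_V=1_{a_H},\qquad\psi_{v-1}=1_{A_{v-1}}\,w_v\,\bar K_v^{10}\psi_v,\qquad M_v=\sum_x\omega_v(x)\psi_v(x).$$
By reversibility, $\sum_x\omega_v\bar K_v^j\psi_v\le M_v$ for all $j\ge0$. Hence $M_{v-1}\le M_v\le1$, and $\bar K_v^j\psi_v\le1$ wherever $\omega_v=1$. From any other vertex of $A_v$, one step reaches such a vertex with probability at least $1/6$. By the strong Markov property,
$$\bar K_v^{10}\psi_v\le1+(5/6)^{10}\max\psi_v.$$
Since $2e(5/6)^{10}<1$, downward induction gives $\psi_v\le2e$ for all $v$.

With this bound, the second and third properties show that each application of $\bar K_v$, and each restriction to $A_{v-1}$, removes only $O(e^{-d})$ of the mass. So $M_0\ge1-O(Ve^{-d})$, and by (15), $\psi_0(a_0)\ge1-o(1)$.

Now modify the sampler so that all particles start at $a_0$ and traps are absorbing. The two versions can be coupled to agree except with probability $N(|\mathcal X|+10V)e^{-d}$. In the modified version, the mean measure $\mathbb E[\hat z_v\eta_v]$ is at most $\omega_v$ away from traps. This holds initially, and is preserved by reweighting and by each kernel step. Each kernel step adds at most $\omega_v(c_j)/6=\omega_v(e_j)/6$ to the mean mass at $e_j$. Reweighting preserves the ratio of that mass to $\omega_v(e_j)$. It follows that $\mathbb E\hat z_v\le2V|\mathcal X|$. With $D=dV^2|\mathcal X|$, Markov's inequality gives
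$$\mathbb P\big(\max_v\hat z_v>D\big)\le2/d.$$

The modified kernels dominate $\bar K_v$, so $Y_v=\hat z_v\eta_v(\psi_v)$ is a submartingale with $Y_0=\psi_0(a_0)$. The variable $\hat z_v$ is predictable, and the martingale increment at step $v$ has conditional variance at most $4e^2\hat z_v^2/N$. Take $N=dVD^2$. The sum of the increments with $\hat z_v\le D$ then has variance at most $4e^2/d$. Therefore $Y_V\ge1-o(1)$ with probability tending to 1.

By the coupling, the true sampler has $\hat Z_V\eta_V(\{a_H\})\ge1-o(1)$ with probability tending to 1. Since $\eta_V(\{a_H\})\le1$ and $\mathbb E\hat Z_V=1$, both factors tend to 1 in probability. ∎

The traps dominate the distributions in the middle of the sequence. SMC never finds their true mass, and resampling discards the particles that fall into them. A replica algorithm cannot replace a trapped state by a copy of a free one.

## 7 Conclusion

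Given the distributions and the kernels, resampling a population offers no advantage in asymptotic variance per Markov step over tempering, beyond the factor $1+1/t$. When SMC tracks the whole sequence at polynomial cost, tempering also mixes in polynomial time. Theorem 4 shows that SMC can win exponentially by overlooking intermediate phases.

The comparison has limits. It counts kernel steps and not parallel running time, and the results for PT use several replicas per level. It does not cover nonreversible kernels, or samplers that mutate unequally weighted particles, such as annealed importance sampling. The converse of Theorem 2 is claimed only for the restricted kernels of Section 5.2.

## Appendix: Proof of Lemma 7

The first step adapts the constrained Poincaré inequality of Martinelli and Toninelli [20]. The second moves one replica down the ladder, as in [27], but chooses the displaced replicas by their importance weights.

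**Step 1: restriction to typical lower levels.** For $k<V$ let $\bar r_k=m_k^{-1}\sum_ir_{k+1}(X_k^i)$. The summands are independent and nonnegative, with mean 1 and second moment at most $W$. Chernoff's bound with $e^{-x}\le1-x+x^2/2$ gives
$$\mathbb P\Big(\bar r_k<1-\frac1{2V}\Big)\le e^{-m_k/(8WV^2)}\le\frac1{4V^2}.$$
Let $\chi_u$ be the indicator that $\bar r_k\ge1-1/(2V)$ for all $k<u$. Then $\sum_u\mathbb P(\chi_u=0)\le1/4$.

Assume $\mathbb E\Phi=0$. Let $\mathbb E_{<u}$ integrate out the levels below $u$, and let $\operatorname{Var}_u$ be the variance over level $u$. Revealing the levels from the top down gives
$$\operatorname{Var}\Phi=\sum_u\mathbb E\operatorname{Var}_u(\mathbb E_{<u}\Phi).$$
Split $\Phi=\chi_u\Phi+(1-\chi_u)\Phi$ in the $u$th term. Use convexity of the variance for the first part and Cauchy–Schwarz for the second:
$$\operatorname{Var}\Phi\le2\sum_u\mathbb E[\chi_u\operatorname{Var}_u\Phi]+2\sum_u\mathbb P(\chi_u=0)\operatorname{Var}\Phi .$$
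The last term is at most $\frac12\operatorname{Var}\Phi$. The Efron–Stein inequality within each level now gives
$$\operatorname{Var}\Phi\le4\sum_u\sum_{i\le m_u}\mathbb E[\chi_u\operatorname{Var}_{u,i}\Phi],\tag{16}$$
where $\operatorname{Var}_{u,i}$ is the variance over $X_u^i$ alone.

**Step 2: moving one replica.** Fix $u$ and choose $I_u$ uniformly. Given the configuration, choose $I_k$ for $k<u$ independently, with
$$\mathbb P(I_k=i)=\frac{r_{k+1}(X_k^i)}{m_k\bar r_k}.$$
For $v\le u$ and $x\in\mathcal X$, form a configuration $X^{[v,x]}$ as follows. Move $X_k^{I_k}$ to position $(k+1,I_{k+1})$ for $v\le k<u$, and put $x$ in position $(v,I_v)$. The configurations $X^{[v,x]}$ and $X^{[v-1,x]}$ differ by the swap of positions $(v,I_v)$ and $(v-1,I_{v-1})$. Applying (8) to $F_v(x)=\Phi(X^{[v,x]})$ gives
$$\operatorname{Var}_{u,I_u}\Phi\le\Lambda\sum_{v\le u}\big(\mathcal E_v(F_v)+S_v(F)\big).\tag{17}$$

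On $\{\chi_u=1\}$ we have $\prod_{v\le k<u}\bar r_k^{-1}\le(1-1/(2V))^{-V}\le2$. The factor $r_{k+1}$ changes the law of $X_k^{I_k}$ to $\mu_{k+1}$, which is the stationary law of its new position. Consider the joint law of $I_v,\dots,I_u$ and of the coordinates of $X^{[v,x]}$ other than $x$. Restricted to $\{\chi_u=1\}$, it is therefore at most twice the law under which the indices are uniform and the coordinates are stationary.

Using this at level $v$ gives $\mathbb E[\chi_u\mathcal E_v(F_v)]\le2\mathcal D_v$. Using it at level $v-1$, together with $\mu_v\wedge\mu_{v-1}\le\mu_v$ and (3), gives $\mathbb E[\chi_uS_v(F)]\le4W\mathcal S_v$. Since $W\ge1$, (17) yields
$$\frac1{m_u}\sum_i\mathbb E[\chi_u\operatorname{Var}_{u,i}\Phi]\le4W\Lambda\sum_v(\mathcal D_v+\mathcal S_v).$$
Substituting into (16) and using $\sum_um_u=n$ proves the lemma. ∎
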